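# The Missing Points of Algebraic Polars of Corank-One Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic polar of a spectrahedron, introduced by Ramana and Goldman, depends on the defining matrix map and may miss part of the boundary of the usual polar. We study the algebraic polars of $K\times\{0\}\subset\mathbb R^d\times\mathbb R^k$, where $K$ is a compact spectrahedron that has the origin in its interior and admits a description of corank one along its boundary. Such an algebraic polar has one convex fiber in $\mathbb R^k$ for each boundary point $x$ of $K$.

We first characterize the families formed by the affine hulls of these fibers. When $K$ is the unit ball, it follows that some matrix map has the one-point fibers $\{f(x)\}$ if and only if $f$ is rational and pointwise Lipschitz. We then prove a sharp lower bound: the locus over which points are missing can have a given corner, formed by $s\ge1$ transversal polynomial inequalities, if and only if $k\ge s+1$.

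**Key words:** Semidefinite programming, algebraic polar, continuous rational functions.

## 1. Introduction and Motivation

Write $\mathcal S_n$ for the real symmetric matrices of order $n$, with the inner product $U\cdot V=\operatorname{tr}(UV)$. An affine map $Q(z)=Q_0+\sum_{i=1}^m z_iQ_i$ into $\mathcal S_n$ is called a *description* of the spectrahedron $G=\{z\mid Q(z)\succeq0\}$. We assume that $0\in G$, and let $G^\circ=\{c\mid c^Tz\le1\ \forall z\in G\}$.

**DEFINITION 1** ([13]). The *algebraic polar* of $G$ with respect to $Q$ is
$$G^*=\{-(U\cdot Q_1,\dots,U\cdot Q_m)\mid U\succeq0,\ U\cdot Q_0\le1\}.$$
The points of $G^\circ\setminus G^*$ are said to be *missing*.

Ramana and Goldman [13, Lemma 4 and Theorem 2] proved that
$$G^\circ=\operatorname{Cl}(G^*)=G^*+\operatorname{Aff}(G)^\perp. \tag{1}$$
They asked for a characterization of the missing points, and conjectured that the sum in (1) can be replaced by a union. The conjecture is easy to refute (Section 2.1). The harder question is what, beyond (1), is true of $G^*$. We therefore fix $G$ and its ambient space, and ask which sets $G^*$ arise as $Q$ runs through all descriptions of $G$. We do so for the following class.

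**DEFINITION 2.** A compact spectrahedron $K\subset\mathbb R^d$ has *corank one* if it has a description $A(x)=I-\sum_i x_iA_i$ whose null space is one-dimensional at every boundary point of $K$.

Throughout the paper, $K$ has corank one, $d\ge2$, $k\ge1$, and
$$G=K\times\{0\}\subset\mathbb R^d\times\mathbb R^k.$$
This is a hypothesis on the set $K$ only. The descriptions $Q(x,y)$ of $G$ are unrestricted.

### 1.1. Background

Ramana [12] extended the analysis behind (1) to an exact duality theory. Pataki [10] characterized the descriptions for which strong duality fails for some objective, and in [11] classified the positive duality gaps in two variables. Jiang and Sturmfels [5] studied the set of linear maps under which the positive semidefinite cone has a non-closed image. Liu and Pataki [7] gave certificates for an individual point to lie in the closure of such an image but not in the image.

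These results decide whether a given description misses some point, or a given point. They do not determine which sets can be missed. Netzer [9] constructed non-closed projections of spectrahedra by removing families of faces. Projections are more flexible than algebraic polars, since they allow additional linear equations on $U$.

Our answer involves continuous rational functions, for which we rely on Kollár and Nowak [6]. Our lower bound adapts the sign changes of power series that underlie Bröcker's theory of fans; see [1].

### 1.2. Relations to Semidefinite Duality

Let $a$ be a boundary point of $K$, with supporting hyperplane $c^Tx=1$. For every $b\in\mathbb R^k$, the program
$$\sup\{c^Tx+b^Ty\mid Q(x,y)\succeq0\}$$
has value $1$, attained at $(a,0)$. Its Lagrange dual attains the value $1$ exactly when $(c,b)\in G^*$. Thus $b$ has no effect on the objective over the feasible region, but it decides whether optimality has a dual certificate. We study how the set of successful $b$ can vary with $a$.

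### 1.3. Notation

The boundary of $K$ is $\Gamma$, and $X$ is the smallest algebraic subset of $\mathbb R^d$ containing $\Gamma$. Symmetric matrices are identified with quadratic forms, and two of them are *equal on* a subspace if the forms agree there.

A set is *constructible* if it is a finite Boolean combination of algebraic sets. A map on $X$ is *piecewise rational* if $X$ has a finite partition into constructible sets, on each of which the map is a polynomial map divided by a polynomial with no zeros on that set. Continuity is not required. A map $f$ is *pointwise Lipschitz* if $f(x)-f(a)=O(\|x-a\|)$ as $x\to a$, for each $a$ in its domain. The constant may depend on $a$.

### 1.4. Preliminaries

We use the following published results.

- The minimal face of a point $x\in K$ is $\{x'\in K\mid \operatorname{Null}A(x')\supset\operatorname{Null}A(x)\}$. The point $x$ is extreme if and only if no $z\ne0$ makes $\sum_i z_iA_i$ annihilate $\operatorname{Null}A(x)$ [13, Theorem 1 and Corollary 3].
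- If the origin is interior to a spectrahedron, each description of it is congruent to $\tilde A(x)\oplus0$ with $\tilde A(0)=I$ [13, Corollary 5].
- A semialgebraic function on an algebraic set is continuous off an algebraic subset of smaller dimension. A semialgebraic function of one variable grows at most polynomially at infinity [2, Chapter 2].
- If a polynomial $h$ is positive on $\{x\in Z\mid\delta(x)\ne0\}$, where $Z$ is algebraic and $\delta$ is a polynomial, then $\sigma_1h=\delta^{2e}+\sigma_2$ on $Z$, for some $e$ and some sums of squares $\sigma_1,\sigma_2$. This is the Positivstellensatz [2, Section 4.4].
- A continuous rational function on a nonsingular real algebraic set is piecewise rational [6, Proposition 7 of the arXiv version].

We also record some elementary observations.

1. *Corank-one spectrahedra are plentiful.* The unit ball is one, through $\begin{bmatrix}1&x^T\\x&I\end{bmatrix}$. Given a polytope $\{x\mid\ell_i(x)\ge0\ \forall i\}$ with $\ell_i(0)=1$, subtract a small $\varepsilon>0$ from every entry of $\operatorname{Diag}(\ell_i(x))$. The smallest eigenvalue is then always simple, by the Perron–Frobenius theorem. Hence every convex body with the origin in its interior is a Hausdorff limit of corank-one spectrahedra.

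2. *Every $x\in\Gamma$ is extreme.* An extreme point of the minimal face of $x$ has the same null space as $x$, and hence the same minimal face.

3. *The boundary is smooth.* Let $v(x)$ be a unit null vector of $A(x)$. Near $\Gamma$ the smallest eigenvalue is analytic. On $\Gamma$ its gradient is $-c(x)$, where $c(x)=(v(x)^TA_iv(x))_i$ and $c(x)^Tx=1$. So $\Gamma$ is an analytic hypersurface, locally equal to $\{\det A=0\}$, and $c(x)$ gives the unique supporting hyperplane at $x$. By Observation 2, $c$ is a bijection from $\Gamma$ onto the boundary of $K^\circ$.

4. *Operations on piecewise rational maps.* These maps are closed under sums and products. The orthogonal projector onto the null space of a piecewise rational matrix is piecewise rational: partition according to which minors vanish, and use Cramer's rule.

5. *Clearing denominators.* Let $g$ be piecewise rational, and let $Z\subset X$ be nonempty and algebraic. One of the pieces contains a nonempty Zariski open subset of $Z$. Hence $qg$ is polynomial on $Z$ for some polynomial $q$ that is not identically zero on $Z$. Descending chains of algebraic sets terminate, so repetition gives polynomials $\delta_\nu$ and a chain
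$$X=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_r=\emptyset,\qquad Z_{\nu+1}=Z_\nu\cap\{\delta_\nu=0\}, \tag{2}$$
with $\delta_\nu g$ polynomial on $Z_\nu$.

6. *A positive piecewise rational function $g$ is a sum of squares of piecewise rational functions.* Apply the Positivstellensatz to $h=\delta_\nu^2g$ on $Z_\nu\setminus Z_{\nu+1}$. There $\sigma_1\neq0$ and $g=\sigma_1(\delta_\nu^{2e}+\sigma_2)/(\sigma_1\delta_\nu)^2$.

7. *Tensor products.* If $N(x)$ and $N'(x)$ are the null spaces of polynomial matrices $P(x)$ and $P'(x)$, then $N(x)\otimes N'(x)$ is the common null space of $P(x)\otimes I$ and $I\otimes P'(x)$.

### 1.5. Brief Summary of the Main Results

The set $G^*$ is convex and dense in $G^\circ=K^\circ\times\mathbb R^k$, so it contains the interior of $G^\circ$. By Observation 3, it is therefore determined by its *fibers*
$$\Phi(x)=\{b\in\mathbb R^k\mid(c(x),b)\in G^*\},\qquad x\in\Gamma.$$
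The second equality in (1) says that no fiber is empty.

In Section 2 we describe all possible families of fibers in terms of null spaces of polynomial matrices (Theorem 1). We then characterize their affine hulls without reference to any description (Theorem 2). For the ball, this classifies the extreme cases of (1): one-point fibers $\{f(x)\}$ occur exactly for the rational, pointwise Lipschitz maps $f$. Such a map need not be Lipschitz, and continuity cannot replace the pointwise Lipschitz condition.

In Section 3 we consider the locus of those $x$ for which $\Phi(x)\ne\mathbb R^k$. A corner formed by $s\geq1$ transversal polynomial inequalities requires codimension $k\ge s+1$, and this is sharp (Theorem 3).

We do not classify the algebraic polars of spectrahedra outside Definition 2. For fibers that are not affine subspaces, our only complete description is that of Theorem 1.

## 2. Fibers of Algebraic Polars

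### 2.1. A Description by Null Spaces

A *model* $(P,M)$ consists of a polynomial matrix $P(x)$ with $p$ columns, such that $\operatorname{Null}P(x)\ne0$ on $\Gamma$, and a linear map
$$M(y)=\sum_{j=1}^k y_jM_j=\begin{bmatrix}D(y)&B(y)^T\\B(y)&C(y)\end{bmatrix}\in\mathcal S_{p+l},\qquad l\ge0.$$
The null space of $P(x)$ is then nonzero on all of $X$, since this is an algebraic condition. For $x\in X$ put
$$\Phi_{P,M}(x)=\{(M_1\cdot U,\dots,M_k\cdot U)\mid U\succeq0,\ P(x)U_1=0,\ \operatorname{tr}U_1=1\}, \tag{3}$$
where $U_1$ is the leading $p\times p$ block of $U$. The matrices $U$ admitted in (3) are the sums $\sum_i\xi_i\xi_i^T$ in which $\xi_i=(u_i,\omega_i)\in\operatorname{Null}P(x)\oplus\mathbb R^l$ and $\sum_i\|u_i\|^2=1$.

A congruence does not change $G^*$. So any description of $G$ may be taken in the form
$$Q(x,y)=(\tilde A(x)\oplus0)-M(y),\qquad\tilde A(x)=I-\sum_i x_i\tilde A_i, \tag{4}$$
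where $\tilde A$ describes $K$.

**LEMMA 1.** *If $Q$ is a description of $G$ of the form (4), then $(\tilde A,M)$ is a model, and $\Phi=\Phi_{\tilde A,M}$ on $\Gamma$.*

*Proof.* The matrix $\tilde A(x)$ is singular on $\Gamma$. The points of $G^*$ are the pairs $(\alpha,(M_j\cdot U)_j)$, where $\alpha=(\tilde A_i\cdot U_1)_i$, $U\succeq0$ and $\operatorname{tr}U_1\le1$. For $x\in\Gamma$ we have
$$0\le\tilde A(x)\cdot U_1=\operatorname{tr}U_1-\alpha^Tx.$$
If $\alpha=c(x)$, this forces $\operatorname{tr}U_1=1$ and $\tilde A(x)U_1=0$. Conversely, these two equations give $\alpha^Tx=1$. Since $\alpha\in K^\circ$, we obtain $\alpha=c(x)$. □

**EXAMPLE.** The block
$$Y(y)=\begin{bmatrix}1&y^T\\y&0\end{bmatrix}$$
is positive semidefinite only for $y=0$. Appending it to a map of the form (4) does not change the sets (3). Indeed, its entry $1$ becomes part of $\tilde A$, all null vectors vanish in that coordinate, and the entries $y_j$ lie in that row and column.

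In particular, $A(x)\oplus Y(y)$ describes $G$, and all its fibers equal $\{0\}$. The subspace $\operatorname{Aff}(G)^\perp=\{0\}\times\mathbb R^k$ lies in the interior of $G^\circ$. Thus $G^*\cup\operatorname{Aff}(G)^\perp=G^*\ne G^\circ$, and Conjecture 1 of [13] fails.

The matrix $\tilde A$ in Lemma 1 is symmetric, of degree one, and positive semidefinite on $K$. None of these properties restricts the fibers.

**THEOREM 1.** *Let $K$ have corank one. A family $\Phi(x)$, $x\in\Gamma$, is the family of fibers of an algebraic polar of $K\times\{0\}$ if and only if $\Phi=\Phi_{P,M}$ on $\Gamma$ for some model $(P,M)$.*

*Proof.* Necessity is Lemma 1. For sufficiency, let $(P,M)$ be a model, and let $n$ be the order of $A$.

We first recover $x\in\Gamma$ from its null vector. Put $J(v)=[A_1v,\dots,A_dv]$. For $v=v(x)$ we have $J(v)x=v$, and $J(v)$ has full column rank because $x$ is extreme. Hence
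$$x=\pi(v)/\rho(v),\qquad\rho(v)=\det(J^TJ)\neq0,\qquad\pi(v)=\operatorname{adj}(J^TJ)J^Tv.$$
Both $\rho$ and $\pi$ are homogeneous of degree $2d$. Choose $e\ge\max(1,\deg P)$, and put $h=2de$ and $\mathcal T=(\mathbb R^n)^{\otimes h}$. The entries of $\rho^eP(\pi/\rho)$ are forms of degree $h$. So some linear map on $\mathcal T\otimes\mathbb R^p$ sends $v^{\otimes h}\otimes u$ to $\rho^eP(\pi/\rho)u$. Its null space $W$ satisfies
$$v(x)^{\otimes h}\otimes u\in W\iff P(x)u=0\qquad(x\in\Gamma). \tag{5}$$

Let $A^{(i)}(x)$ act on $\mathcal T\otimes\mathbb R^p$ as $A(x)$ in the $i$-th factor and as the identity elsewhere. Let $\tilde A(x)$ be the restriction to $W$ of the form $\frac1h\sum_{i=1}^hA^{(i)}(x)$. Then $\tilde A(0)=I$ and $\tilde A\succeq0$ on $K$. By (5),
$$\operatorname{Null}\tilde A(x)=v(x)^{\otimes h}\otimes\operatorname{Null}P(x)\ne0\qquad(x\in\Gamma).$$
If $\tilde A(x)\succeq0$, then $\tilde A(tx)\succ0$ for $0\le t<1$. None of these points $tx$ lies on $\Gamma$, so $x\in K$. Thus $\tilde A$ describes $K$.

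Let $\tilde M(y)$ be the restriction of $I\otimes M(y)$ to the subspace $W\oplus(\mathcal T\otimes\mathbb R^l)$ of $\mathcal T\otimes\mathbb R^{p+l}$. Fix $x\in\Gamma$. If $U$ is admitted in (3) for $(P,M)$, then $(v(x)v(x)^T)^{\otimes h}\otimes U$ is admitted for $(\tilde A,\tilde M)$. If $\tilde U$ is admitted for $(\tilde A,\tilde M)$, then its partial trace over $\mathcal T$ is admitted for $(P,M)$. Both operations preserve the resulting point of $\mathbb R^k$, so $\Phi_{\tilde A,\tilde M}(x)=\Phi_{P,M}(x)$.

By Lemma 1 and the Example,
$$\big((\tilde A(x)\oplus0)-\tilde M(y)\big)\oplus Y(y) \tag{6}$$
describes $G$ and has the required fibers. □

### 2.2. A Characterization of the Affine Hulls

**DEFINITION 3.** A *calm pair* $(f,\Pi)$ consists of a bounded piecewise rational map $f:X\to\mathbb R^k$ and a piecewise rational family $\Pi(x)$, $x\in X$, of orthogonal projectors in $\mathbb R^k$, such that for every $a\in X$,
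$$\Pi(a)\,(f(x)-f(a))=O(\|x-a\|)\qquad\text{as }x\to a\text{ in }X. \tag{7}$$

Condition (7) bounds the distance from $f(x)$ to the affine subspace $f(a)+\operatorname{Null}\Pi(a)$. It consists of infinitely many estimates, whose constants need not be locally bounded in $a$. The next two lemmas convert these estimates into finitely many linear equations with polynomial coefficients.

**LEMMA 2.** *Let $Z\subset X$ be a nonempty irreducible algebraic set. Let $g:X\to\mathbb R^k$ be semialgebraic and bounded on bounded sets. Suppose that $g$ vanishes on $Z$, and that $g(x)=O(\|x-a\|)$ at each $a\in Z$. Then there are a polynomial $\delta$, not identically zero on $Z$, and a polynomial vector $z$ with zero set $Z$, such that $\|\delta g\|\le\|z\|$ on $X$.*

*Proof.* Let the entries of $z$ generate the ideal of $Z$. For $a\in Z$, the number
$$\kappa(a)=\sup\{\|g(x)\|/\|x-a\|\mid x\in X,\ 0<\|x-a\|\le1\}$$
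is finite and depends semialgebraically on $a$. Empty suprema are taken to be $0$. Choose an algebraic set $Z'\subsetneq Z$ that contains the singular points of $Z$ and off which $\kappa$ is continuous.

Put $\psi=\|g\|/\|z\|$ on $X\setminus Z$, and $\psi=0$ on $Z$. We claim that $\psi$ is locally bounded on $X\setminus Z'$. This is clear off $Z$. If $x$ is near a point $a\in Z\setminus Z'$, so is a point of $Z$ nearest to $x$. Since $\kappa$ is bounded near $a$, we get $\|g(x)\|=O(\operatorname{dist}(x,Z))$. Since $a$ is nonsingular, $Z$ is cut out near $a$ by entries of $z$ with independent gradients. Hence $\operatorname{dist}(x,Z)=O(\|z(x)\|)$, and the claim follows.

Let $\delta_0\ge0$ be a polynomial with zero set $Z'$. The supremum of $\psi$ over the compact set
$$\{x\in X\mid\|x\|^2\le t,\ \delta_0(x)\ge1/t\}$$
is finite, nondecreasing and semialgebraic in $t$. It is therefore at most $\lambda t^e$ for all $t\ge1$, for some $\lambda>0$ and some integer $e\geq1$. For $x\notin Z'$, the choice $t=1+\|x\|^2+1/\delta_0(x)$ gives
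$$\delta_0^e\,\psi\le\lambda\big(1+\delta_0\,(1+\|x\|^2)\big)^e.$$
This also holds on $Z'$. Put $\delta=\delta_0^e$, and multiply $z$ by the positive polynomial on the right. □

**LEMMA 3.** *Let $(f,\Pi)$ be a calm pair. There are a piecewise rational vector $w=(1,f,w'')$ of constant length on $X$ and a polynomial matrix $P_0$ such that, for all $x\in X$,*

(a) $P_0(x)w(x)=0$;

(b) *if $u=(u_0,u',u'')$ is partitioned like $w$ and $P_0(x)u=0$, then $\Pi(x)(u'-u_0f(x))=0$.*

*Proof.* Let $Z\subset X$ be a nonempty irreducible algebraic set. By Observation 5, there are a polynomial $q$, not identically zero on $Z$, a polynomial matrix $\Theta$ and a polynomial vector $\theta$ such that $\Theta=q\Pi$ and $\theta=q\Pi f$ on $Z$. Put $g=\Theta f-\theta$ on $X$. For $a\in Z$ we have $g(a)=0$ and
$$g(x)=(\Theta(x)-\Theta(a))f(x)+\Theta(a)(f(x)-f(a))-(\theta(x)-\theta(a)).$$
This is $O(\|x-a\|)$, by (7) and the boundedness of $f$.

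Take $\delta$ and $z$ from Lemma 2. Define $\phi_i=\delta z_i\,g/\|z\|^2$ off $Z$, and $\phi_i=0$ on $Z$. The maps $\phi_i$ are bounded and piecewise rational. At every point of $X$, the values $u_0=1$, $u'=f$, $u''_i=\phi_i$ solve the system
$$\delta\,(\Theta u'-\theta u_0)=\sum_i z_iu''_i. \tag{8}$$
At a point $x\in Z$ with $\delta(x)q(x)\ne0$, this system reads $\Pi(x)(u'-u_0f(x))=0$.

Since $Z$ is irreducible, its remaining points form a proper algebraic subset. Start with the irreducible components of $X$, continue with the components of the remaining subsets, and so on. The dimensions decrease, so finitely many systems (8) enforce (b) at all points of $X$. Give each system its own variables $u''_i$, and let $P_0$ be the matrix of all the systems together.

The vector $w$ that lists $1$, $f$ and all the $\phi_i$ is bounded and satisfies (a). Choose $\mu>\sup\|w\|^2$. By Observation 6, $\mu-\|w\|^2$ is a sum of squares of piecewise rational functions. Append these functions to $w$, and append zero columns to $P_0$. □

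We must now express $f(x)$ as the value of fixed quadratic forms on *every* unit null vector at $x$. The difficulty is that null spaces grow on special subvarieties. Tensor products allow us to correct the forms there without affecting them elsewhere.

**LEMMA 4.** *Let $(f,\Pi)$ be a calm pair. There are a polynomial matrix with null spaces $N(x)\ne0$ and a linear symmetric matrix map $D(y)$ such that*
$$D(y)=(y^Tf(x))\,I\ \text{ on }N(x),\qquad\text{for all }x\in X,\ y\in\operatorname{Range}\Pi(x).$$

*Proof.* Take $w$ and $P_0$ from Lemma 3, and let $\mu=\|w\|^2$. Choose a chain (2) and polynomial vectors $w_\nu$ with $w_\nu=\delta_\nu w$ on $Z_\nu$. For $x\in\mathbb R^d$ define
$$V_\nu(x)=\big(\delta_\nu(x)w_\nu(x),\ P_0(x)w_\nu(x)\big),$$
$$N_\nu(x)=\{(u,\eta)\mid P_0(x)u=\delta_\nu(x)\eta,\ \ (u,\eta)\wedge V_\nu(x)=0\}.$$
The last condition means that all $2\times2$ minors of the two vectors vanish. So $N_\nu(x)$ is the null space of a polynomial matrix, and it contains $V_\nu(x)$. It has three further properties.

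(i) If $x\in Z_\nu\setminus Z_{\nu+1}$, then $V_\nu(x)=\delta_\nu(x)^2(w(x),0)\ne0$. Hence $N_\nu(x)$ is spanned by $(w(x),0)$.

(ii) If $x\in Z_\nu$, then $P_0(x)u=0$ for all $(u,\eta)\in N_\nu(x)$. This follows from (i) when $\delta_\nu(x)\neq0$, and from the definition when $\delta_\nu(x)=0$.

(iii) $N_\nu(x)\ne0$ for all $x\in\mathbb R^d$. Indeed, this is a closed condition, and it holds on the dense set where $V_\nu\ne0$.

Consider the quadratic forms in $(u,\eta)$ given by
$$F(y)=\mu\,u_0\,y^Tu',\qquad T=\|u\|^2+\|\eta\|^2-\mu u_0^2.$$
Let $x\in Z_\nu$ and $y\in\operatorname{Range}\Pi(x)$, and put $\lambda=y^Tf(x)$. By (ii) and Lemma 3(b), $y^Tu'=\lambda u_0$ on $N_\nu(x)$. Therefore
$$F(y)=\lambda(I-T)\quad\text{on }N_\nu(x). \tag{9}$$
If moreover $x\notin Z_{\nu+1}$, then $T=0$ on $N_\nu(x)$, by (i).

Let $D_r(y)$ be the zero matrix of order one, and define recursively
$$D_\nu(y)=F(y)\otimes I+T\otimes D_{\nu+1}(y).$$
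We claim that $D_\nu(y)=\lambda I$ on $N_\nu(x)\otimes\dots\otimes N_{r-1}(x)$, for $x$, $y$ and $\lambda$ as above. By (9), on this subspace we have
$$D_\nu(y)-\lambda I=T\otimes(D_{\nu+1}(y)-\lambda I).$$
If $x\notin Z_{\nu+1}$, the first factor vanishes. This always applies when $\nu=r-1$. If $x\in Z_{\nu+1}$, the second factor vanishes by descending induction on $\nu$. This proves the claim.

By (iii) and Observation 7, we may take $D=D_0$ and $N=N_0\otimes\dots\otimes N_{r-1}$. □

**THEOREM 2.** *Let $K$ have corank one, and let $\Psi(x)$, $x\in\Gamma$, be nonempty affine subspaces of $\mathbb R^k$. The following are equivalent.*

1. *Some algebraic polar of $K\times\{0\}$ has the fibers $\Psi(x)$.*
2. *Some algebraic polar of $K\times\{0\}$ has fibers whose affine hulls are the $\Psi(x)$.*
3. *There is a calm pair $(f,\Pi)$ on $X$ with $\Psi(x)=f(x)+\operatorname{Null}\Pi(x)$ for all $x\in\Gamma$.*

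*Proof.* Clearly 1 implies 2.

*2 implies 3.* By Lemma 1, the fibers come from a model $(P,M)$. For $x\in X$, let $E(x)$ be the orthogonal projector onto $\operatorname{Null}P(x)$, and define $f(x)$ by
$$y^Tf(x)=D(y)\cdot E(x)/\operatorname{tr}E(x)\qquad\forall y.$$
Then $f$ is bounded and piecewise rational, and $f(x)\in\Phi_{P,M}(x)$.

Let $S(x)$ be the space of those $y$ for which $b\mapsto y^Tb$ is constant on $\Phi_{P,M}(x)$, and let $\Pi(x)$ be the orthogonal projector onto $S(x)$. The affine hull of $\Phi_{P,M}(x)$ is $f(x)+\operatorname{Null}\Pi(x)$. Furthermore,
$$y\in S(x)\iff M(y)=(y^Tf(x))(I\oplus0)\ \text{ on }\operatorname{Null}P(x)\oplus\mathbb R^l.$$
For the forward implication, the rank-one matrices in (3) give equality at all vectors $(u,\omega)$ of this subspace with $u\ne0$, and these are dense. The converse is immediate. The condition on the right is a linear system in $y$ with piecewise rational coefficients, so $\Pi$ is piecewise rational.

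To verify (7), fix $a\in X$ and $y\in S(a)$. Uniformly over unit vectors $u\in\operatorname{Null}P(x)$, we have
$$P(a)u=(P(a)-P(x))u=O(\|x-a\|),$$
and hence $u-E(a)u=O(\|x-a\|)$. The form $D(y)-(y^Tf(a))I$ vanishes at $E(a)u$, so its value at $u$ is $O(\|x-a\|)$. Averaging over an orthonormal basis of $\operatorname{Null}P(x)$ gives $y^T(f(x)-f(a))=O(\|x-a\|)$, as required.

*3 implies 1.* Choose a chain (2) and polynomial matrices $H_\nu$ with $H_\nu=\delta_\nu(I-\Pi)$ on $Z_\nu$. Let $h_\nu$ be a polynomial with zero set $Z_\nu$. Let $N'(x)$ consist of the vectors $\zeta=(t,b,b_0,\dots,b_{r-1})\in\mathbb R\times(\mathbb R^k)^{r+1}$ that satisfy
$$h_\nu(x)b_\nu=0\quad\forall\nu,\qquad b=\sum_\nu H_\nu(x)b_\nu.$$
This space is nonzero, because $t$ is free. Put $\beta(\zeta)=b$. If $x\in Z_j\setminus Z_{j+1}$, then $b_\nu=0$ for $\nu>j$, $H_\nu(x)=0$ for $\nu<j$, and $b_j$ is free. Hence
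$$\beta(N'(x))=\operatorname{Range}H_j(x)=\operatorname{Null}\Pi(x).$$

Take $N$ and $D$ from Lemma 4. Form the model with null spaces $N(x)\otimes N'(x)$ and with
$$M(y)=\begin{bmatrix}D(y)\otimes I&B(y)^T\\B(y)&0\end{bmatrix},\qquad B(y)(u\otimes\zeta)=(y^T\beta(\zeta))\,u.$$
Let $x\in\Gamma$ and $y\in\operatorname{Range}\Pi(x)$. On $N(x)\otimes N'(x)$, the map $B(y)$ vanishes and the leading block equals $(y^Tf(x))I$. So the set (3) is contained in $\Psi(x)$.

For the reverse inclusion, fix a unit vector $u\in N(x)$. For a unit vector $\zeta\in N'(x)$ and $\tau\in\mathbb R$, the vector $\xi=(u\otimes\zeta,\tau u)$ gives
$$\xi^TM(y)\xi=u^TD(y)u+2\tau\,y^T\beta(\zeta)\qquad\forall y.$$
As $\zeta$ and $\tau$ vary, we obtain a whole translate of $\operatorname{Null}\Pi(x)$ inside the set (3). That set therefore equals $\Psi(x)$, and Theorem 1 completes the proof. □

### 2.3. One-Point Fibers

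The fibers are single points exactly when every boundary point of $G^\circ$ has a unique decomposition in the sum (1). For the ball we have $X=\Gamma$, and the classification takes a particularly simple form. It also answers a question about full-dimensional spectrahedra. A map $f$ on the sphere is called *rational* if $qf$ is polynomial there, for some polynomial $q$ that is not identically zero on the sphere.

**COROLLARY 1.** *Let $K$ be the unit ball in $\mathbb R^d$, $d\geq2$, and let $f:\Gamma\to\mathbb R^k$. The following are equivalent.*

1. *The set $(\operatorname{Int}(K)\times\mathbb R^k)\cup\{(a,f(a))\mid a\in\Gamma\}$ is an algebraic polar of $K\times\{0\}$.*
2. *Some spectrahedron $H\subset\mathbb R^d\times\mathbb R^k$ has the origin in its interior, has the section $K\times\{0\}$ at $y=0$, and has $a^Tx+f(a)^Ty=1$ as its only supporting hyperplane at $(a,0)$, for every $a\in\Gamma$.*
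3. *The map $f$ is rational and pointwise Lipschitz.*

*Proof.* Here $c(a)=a$. If 1 holds, Theorem 2 shows that $(f,I)$ is a calm pair, and 3 follows by Observation 5. If 3 holds, then $f$ is continuous. It is therefore bounded, and it is piecewise rational by [6]. So $(f,I)$ is a calm pair, and 1 follows.

A spectrahedron $H$ with the origin in its interior and with the stated section has a description $\tilde A(x)-M(y)$ with $\tilde A(0)=I$. Its algebraic polar is compact, and hence equals $H^\circ$. By the computation in Lemma 1, its supporting hyperplanes at $(a,0)$ are $a^Tx+b^Ty=1$ with $b\in\Phi_{\tilde A,M}(a)$. So 2 implies 1, by Theorem 1.

Finally, if 3 holds, Lemma 4 provides a model with $l=0$ for which the sets (3) are $\{f(a)\}$. The map (6), with the summand $Y(y)$ omitted, then describes a spectrahedron $H$ as in 2. □

**EXAMPLES.** In the first three examples, $K$ is the unit ball in $\mathbb R^3$ and $k=1$. The quotients are given the value $0$ where $x_1=x_2=0$.

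1. For an integer $e\ge2$, let $f=x_1x_2^2/(x_2^2+x_1^{2e})$. Since $|f|\le|x_1|$, this function is pointwise Lipschitz, and so it occurs. Its values at $(x_1,x_2)=(t,t^e)$ and $(t,0)$ differ by $t/2$, so it is not Hölder continuous with any exponent above $1/e$. Thus no positive Hölder exponent is common to all the maps in Corollary 1.

2. Let $f=x_1^3x_2^2/(x_1^4+x_2^6)$. This rational function is continuous, since $|f|\le(x_1^4+x_2^6)^{1/12}$. It takes the value $t/2$ at $(x_1,x_2)=(t^3,t^2)$. So it is not pointwise Lipschitz, and it does not occur.

3. The function $f=\sqrt{2+x_1}$ is analytic and semialgebraic, but not rational. It does not occur.

4. Let $\Gamma$ be the bounded oval of a nonsingular real plane cubic, with the origin inside it. The Helton–Vinnikov theorem [4] gives a description of $K$ whose determinant is the cubic, so $K$ has corank one. Take $k=2$ and $f(x)=x$. Every piecewise rational extension of $f$ to $X$ equals $x$ outside a finite set, and $X$ is unbounded. So even the fibers $\{x\}$ do not occur. The branch of the cubic that does not meet $K$ restricts the missing points of every description.

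## 3. The Locus of Missing Points

The *missing locus* of a description of $G$ is
$$\Delta=\{x\in\Gamma\mid\Phi(x)\ne\mathbb R^k\}.$$
It consists of those $x$ for which some objective maximized at $(x,0)$ has no dual certificate. In this section the fibers are arbitrary.

Given a model, call $y\in\mathbb R^k$ a *witness* for $x$ if
$$y\ne0,\qquad C(y)\succeq0,\qquad B(y)\operatorname{Null}P(x)\subset\operatorname{Range}C(y). \tag{10}$$

**LEMMA 5.** *For $x\in\Gamma$, we have $\Phi_{P,M}(x)\ne\mathbb R^k$ if and only if $x$ has a witness. A nonzero sum of two witnesses for $x$ is again a witness.*

*Proof.* A nonempty convex set differs from $\mathbb R^k$ if and only if some nonzero linear function $b\mapsto y^Tb$ is bounded below on it. If this holds for (3), then
$$u^TD(y)u+2\omega^TB(y)u+\omega^TC(y)\omega$$
is bounded below in $\omega$ for each unit vector $u\in\operatorname{Null}P(x)$. This gives (10).

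Conversely, under (10), completing the square bounds this form below by $-\lambda\|u\|^2$ on $\operatorname{Null}P(x)\oplus\mathbb R^l$, for some $\lambda$. Hence $y^Tb\ge-\lambda$ on (3).

The last assertion holds because the range of a sum of positive semidefinite matrices is the sum of their ranges. □

**COROLLARY 2.** *For $k=1$, the missing loci of descriptions of $G$ are exactly the intersections of $\Gamma$ with constructible sets.*

*Proof.* It suffices to test $y=\pm1$, and for fixed $y$, (10) is a constructible condition on $x$. For the converse, apply Theorem 2 with $f=0$ and with $\Pi$ the indicator function of the constructible set. □

### 3.1. A Sharp Bound on the Codimension

By Corollary 2, a hemisphere is not a missing locus in codimension one. We now find the codimension required by several inequalities. Counting the variables in (10) is not enough, since Motzkin [8] showed that a single auxiliary variable can convert a system of polynomial inequalities into an equation. The proof uses, in addition, the fact that witnesses can be added.

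**THEOREM 3.** *Let $K$ have corank one, let $g_1,\dots,g_s$ be polynomials with $s\ge1$, and put*
$$\Delta_g=\{x\in\Gamma\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}.$$

1. *If $k\ge s+1$, then $\Delta_g$ is the missing locus of some description of $K\times\{0\}\subset\mathbb R^d\times\mathbb R^k$.*
2. *Suppose that the $g_i$ vanish at $a\in\Gamma$, and that their differentials are linearly independent on the tangent space of $\Gamma$ at $a$. If the missing locus of some description, of any matrix order, agrees with $\Delta_g$ near $a$, then $k\ge s+1$.*

*Proof.* For the first assertion we may assume $k=s+1$, by adding inequalities $1\ge0$. Write $y=(y_0,\dots,y_s)$. Let $\operatorname{Null}P(x)\subset\mathbb R^{s+1}$ be defined by $u_i=g_i(x)u_0$ for $1\le i\le s$. Put
$$D(y)=0,\qquad C(y)=\operatorname{Diag}(y)\oplus0_s,\qquad B(y)u=\big(0,\ (y_iu_0-y_0u_i)_{i=1}^s\big)\in\mathbb R^{s+1}\oplus\mathbb R^s.$$
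A witness for $x$ is a nonzero $y\ge0$ with $y_i=y_0g_i(x)$ for $1\le i\le s$. One exists exactly when $x\in\Delta_g$. Now apply Lemma 5 and Theorem 1.

For the second assertion, take the model supplied by Lemma 1. There is a real $\varepsilon>0$ such that, whenever $\|x-a\|<\varepsilon$ and $\det A(x)=0$,
$$x\text{ has a witness}\iff g_i(x)\ge0\quad\forall i. \tag{11}$$
By the Tarski–Seidenberg principle [2], statement (11) and the additivity of witnesses hold over every real closed field containing $\mathbb R$.

Order $\mathbb Q^s$ lexicographically. Consider the subgroups $\Sigma\subset\mathbb Q^s$ that contain $\mathbb Z^s$ with finite index. Let $\mathbb R((\Sigma))$ be the field of series $\sum_{\sigma\in\Sigma}\alpha_\sigma t^\sigma$ with real coefficients and well-ordered support. The *value* of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. The union $\mathcal H$ of these fields is henselian, with residue field $\mathbb R$ and divisible value group. It is therefore real closed [3, Section 4.3]. The elements $t_i=t^{e_i}$, where $e_i$ are the unit vectors, are positive infinitesimals.

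By transversality, there is an analytic germ $\gamma:(\mathbb R^s,0)\to(\Gamma,a)$ with $g_i(\gamma(t_1,\dots,t_s))=t_i$. Regard its Taylor series as a point $\gamma\in\mathbb R((\mathbb Z^s))^d$. This point is infinitely close to $a$, and it satisfies $\det A(\gamma)=0$ and $g_i(\gamma)>0$. By (11), it has a witness over $\mathcal H$.

Choose $\Sigma$, with $[\Sigma:\mathbb Z^s]$ as small as possible, such that $\gamma$ has a witness $y\in\mathbb R((\Sigma))^k$. After a positive scaling, one coordinate of $y$ is $\pm1$. The field $\mathbb R(y)$ then has transcendence degree at most $k-1$ over $\mathbb R$. Elements with rationally independent values are algebraically independent. So the values of the nonzero elements of $\mathbb R(y)$ form a subgroup $\Lambda\subset\Sigma$ of rank at most $k-1$.

Suppose that $k\le s$. Then $\Sigma/\Lambda$ is an infinite finitely generated abelian group. Hence there is a nontrivial homomorphism $\chi:\Sigma\to\{\pm1\}$ that is trivial on $\Lambda$. It acts on $\mathbb R((\Sigma))$ by the automorphism
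$$\sum_\sigma\alpha_\sigma t^\sigma\mapsto\sum_\sigma\chi(\sigma)\alpha_\sigma t^\sigma,$$
which we also denote by $\chi$.

We claim that $\chi(y)$ is a witness for $\chi(\gamma)$. The automorphism fixes the leading term of every nonzero element of $\mathbb R(y)$. It thus preserves the signs of the principal minors of $C(y)$, and so $C(\chi(y))\succeq0$. The other two conditions in (10) do not involve the ordering. They are unaffected by field extensions and are preserved by automorphisms that fix $\mathbb R$. This proves the claim.

The point $\chi(\gamma)$ is also infinitely close to $a$, and $\det A(\chi(\gamma))=0$. By (11),
$$0\le g_i(\chi(\gamma))=\chi(e_i)\,t_i\qquad\forall i.$$
So the subgroup $\Sigma'=\{\sigma\in\Sigma\mid\chi(\sigma)=1\}$ contains $\mathbb Z^s$, and $\chi(\gamma)=\gamma$.

Thus $y$ and $\chi(y)$ are witnesses for the same point $\gamma$. Their sum has a coordinate $\pm2$, so it too is a witness. But this sum lies in $\mathbb R((\Sigma'))^k$, and $\Sigma'$ has index two in $\Sigma$. This contradicts the choice of $\Sigma$. Hence $k\ge s+1$. □

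For example, let $K$ be the unit ball and $1\le s<d$. The set $\{x\in\Gamma\mid x_1\ge0,\dots,x_s\ge0\}$ is a missing locus in codimension $s+1$, and in no smaller codimension.
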